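# Exact conditions on the smoothing prior in Bayesian quantile smoothing spline

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The new Bayesian quantile smoothing spline (NBQSS) of Cai and Sun (2021) combines a power prior on the asymmetric Laplace scale with a prior $H$ on the smoothing parameter $\eta$. Its known sufficient and necessary conditions for posterior propriety do not meet. We replace them by one necessary and sufficient condition, valid for every power, every $H$ and every data set with at least three knots. We then strengthen the conclusion from propriety to convergence. For equally spaced knots with one observation each, a fixed proper $H$, a Sobolev curve of order two and independent, uniformly integrable errors that are regular at the quantile, there are three findings. Firstly, the posterior is consistent under all such models if and only if $\eta^{1/3}\log H(0,\eta]\to-\infty$ as $\eta\to0$. The scaled Pareto and gamma priors fail this condition. Secondly, for each $0<\beta\le3/8$, we characterise the priors that guarantee the rate $n^{-\beta}$ in root excess check risk. Thirdly, no fixed prior guarantees a faster rate, while a truncated prior rescaled with the sample size attains $n^{-2/5}$.

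## 1. Introduction

Quantile regression (Koenker & Bassett, 1978) estimates the $p$th conditional quantile through the check function $\rho_p(t)=t\{p-1(t<0)\}$, $0<p<1$. For a nonlinear quantile curve, one form of the quantile smoothing spline (see Koenker et al., 1994) solves

$$
\min_f\Big\{\sum_i\rho_p(y_i-f(x_i))+\eta\int (f'')^2\Big\}. \tag{1}
$$

Following Yu and Moyeed (2001), Bayesian versions use the asymmetric Laplace distribution (ALD), with density $p(1-p)\sigma\exp\{-\sigma\rho_p(t)\}$, as a working likelihood. Thompson et al. (2010) treated (1) with $\sigma=1$. Cai and Sun (2021) introduced NBQSS, in which $\sigma$ is random and $(\sigma,\eta)$ has the prior $\sigma^{-a-1}h(\eta)$. Their Theorem 2.2 gives sufficient conditions for a proper posterior, and their Theorem 2.3 gives a necessary condition in one case. On this basis they adopted a scaled Pareto prior for $\eta$.

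Propriety has been studied for Gaussian smoothing splines by Speckman and Sun (2003) and Sun and Speckman (2008), and for mixed and additive models by Sun et al. (2001) and Fahrmeir and Kneib (2009). For NBQSS, two questions remain. The first is the exact boundary between proper and improper posteriors. The second is whether a prior that passes the propriety test recovers the true curve, since the errors need not follow the ALD.

On the second question, Sriram et al. (2013) proved consistency for linear quantile regression. Sriram and Ramamoorthi (2018) obtained rates that cover B-spline priors of prescribed dimension. For mean regression, Bach and Klein (2021) gave sufficient conditions on the smoothing hyperprior for near-optimal rates of penalised splines. In the other direction, Grünwald and van Ommen (2017) demonstrated inconsistency in misspecified linear models. Fasiolo et al. (2021) found numerically that a likelihood-based choice of the ALD scale can give inaccurate quantile curves. We know of no earlier characterisation of the smoothing priors for which the ALD posterior converges.

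We answer the first question completely, and the second for equally spaced knots and a broad class of errors. Section 2 gives the exact condition for propriety. Section 3 gives the exact conditions for consistency and for each polynomial rate. Section 4 applies them to common priors, and Section 5 contains comments. The proofs are in the appendices.

## 2. Bayesian quantile smoothing spline

### 2.1. Prior specification

Let $x_1<\dots<x_n$ be the knots, with $n\ge3$. At $x_i$ we observe $y_{i1},\dots,y_{iw_i}$, where $w_i\ge1$, with mean $\bar y_i$. Put

$$
N=\sum_iw_i,\qquad d=n-2,\qquad \mathrm{SSE}=\sum_{i,j}(y_{ij}-\bar y_i)^2 .
$$

Let $z=(f(x_1),\dots,f(x_n))'$, and let $z'Az$ be the roughness $\int(f'')^2$ of the natural cubic spline through $z$. The matrix $A$ has rank $d$, and its null space corresponds to the straight lines. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

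Given $(\sigma,\eta)$, the vector $z$ has the partially informative normal prior with precision $2\sigma\eta A$. The hyperprior is

$$
\sigma^{-a-1}\,d\sigma\,H(d\eta), \tag{2}
$$

where $a\in\mathbb R$ and $H$ is any nonzero sigma-finite measure on $(0,\infty)$. Cai and Sun (2021) take $a\ge0$ and $H(d\eta)=h(\eta)\,d\eta$. The posterior is proportional to

$$
\sigma^{N-a-1}(\sigma\eta)^{d/2}\exp\Big\{-\sigma\sum_{i,j}\rho_p(y_{ij}-z_i)-\sigma\eta z'Az\Big\}\,dz\,d\sigma\,H(d\eta). \tag{3}
$$

### 2.2. Posterior propriety

Every data set falls in one of three cases.

- **Case I.** $\mathrm{SSE}>0$.
- **Case II.** $\mathrm{SSE}=0$, and the points $(x_i,\bar y_i)$ are not collinear.
- **Case III.** $\mathrm{SSE}=0$, and these points are collinear.

Let $\nu=N-2-a$. For $0<\eta\le1$, define

$$
\Omega(\eta)=\begin{cases}
\eta^{\min(\nu,\,d/2)}, & \text{Case I, } \nu\ne d/2,\\
\eta^{\min(\nu,\,d-\nu)}, & \text{Case II, } \nu\ne d/2,\\
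\eta^{d/2}\{1+\log(1/\eta)\}, & \text{Case I or II, } \nu=d/2.
\end{cases}
$$

**Theorem 2.1.** *Consider the posterior (3).*

*(a) In Cases I and II, it is proper if and only if*

$$
\nu>0\qquad\text{and}\qquad \int_{(0,1]}\Omega(\eta)\,H(d\eta)+H(1,\infty)<\infty. \tag{4}
$$

*(b) In Case III, it is proper if and only if $0<\nu<d/2$ and $\int\eta^\nu H(d\eta)<\infty$.*

*(c) Suppose that it is proper, and let $s>0$. Then $E(|z|^s\mid y)<\infty$ if and only if the condition in (a) or (b) also holds with $a$ replaced by $a+s$.*

In Case I, suppose that $h(\eta)\le L\eta^{-1-b}$ with $0<b<\min(\nu,d/2)$. Then (4) holds, which recovers Theorem 2.2(b) of Cai and Sun (2021). Their Theorem 2.2(a) states that a proper $H$ suffices when $a\ge0$ and $n>2+a$. This follows in Case I, and in Case II with $N=n$, because $\Omega$ is then bounded.

In the latter case the exponent in $\Omega$ is $\min(a,n-2-a)$. Their necessary condition uses the weight $\eta^a$, so it is also sufficient when $a<(n-2)/2$. For $(n-2)/2\le a<n-2$ it is not sufficient.

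**Remark 2.1.** The statement that a proper $H$ suffices has two exceptions, which can arise with rounded data. Take $a=0$. In Case III, no $H$ gives a proper posterior. In Case II with tied replicates, so that $N>n$, we have $\Omega(\eta)=\eta^{n-N}$. The scaled Pareto density $c/(c+\eta)^2$ then gives an improper posterior.

## 3. Smoothing spline with an increasing number of knots

From now on, $a\ge0$ and $H$ is a probability measure. This is the class of priors in Theorem 2.2(a) of Cai and Sun (2021). Fix $p$ and $a$, let $x_i=i/n$ and $w_i=1$, and suppose that

$$
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{5}
$$

The errors are independent, with continuous distribution functions $F_i$ that may depend on $n$. We call (5) a *regular model* if the following conditions hold.

**Condition A.** $f_0$ and $f_0'$ are absolutely continuous on $[0,1]$, and $\int_0^1(f_0'')^2<\infty$.

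**Condition B.** For some $c_0,C_0>0$ and all $t$, $i$ and $n$,

$$
c_0\min(|t|,1)\le|F_i(t)-p|\le C_0|t| .
$$

**Condition C.** The errors are uniformly integrable.

These conditions allow heteroscedasticity. Conditions B and C hold for independent copies of any variable with a finite mean, $p$th quantile zero, and a density that is positive and continuous at zero. By Theorem 2.1, the posterior $\Pi(\cdot\mid y)$ is almost surely proper once $n>2+a$.

Put $z_0=(f_0(x_1),\dots,f_0(x_n))'$ and $u=z-z_0$. We use the loss of Madrid Padilla and Chatterjee (2022),

$$
\Lambda(u)=\sum_i\min(u_i^2,|u_i|),\qquad \Delta_n=\{\Lambda(u)/n\}^{1/2}.
$$

Under Condition B, $\Delta_n^2$ equals the average excess check risk up to constant factors.

The posterior is *consistent* if $\Pi(\Delta_n>\epsilon\mid y)\to0$ in probability for every $\epsilon>0$. Since $\Delta_n^2\le|u|_1/n\le\Delta_n+\Delta_n^2$, this is the same as consistency in mean absolute error. The posterior *contracts at rate* $\epsilon_n$ if $\Pi(\Delta_n>M_n\epsilon_n\mid y)\to0$ in probability for every $M_n\to\infty$. We use the convention $\log0=-\infty$.

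**Theorem 3.1.** *Let $a\ge0$, and let $H$ be a probability measure that does not depend on $n$.*

*(a) The posterior is consistent under every regular model if and only if*

$$
\lim_{\eta\downarrow0}\eta^{1/3}\log H(0,\eta]=-\infty. \tag{6}
$$

*(b) Let $0<\beta<3/8$ and $\kappa=(1-2\beta)/(3-8\beta)$. The posterior contracts at rate $n^{-\beta}$ under every regular model if and only if*

$$
\limsup_{\eta\downarrow0}\eta^{\kappa}\log H(0,\eta]<0. \tag{7}
$$

*(c) The posterior contracts at rate $n^{-3/8}$ under every regular model if and only if*

$$
H(0,\eta_0]=0\quad\text{for some }\eta_0>0. \tag{8}
$$

*No $H$ gives a rate $o(n^{-3/8})$ under every regular model.*

The necessity does not require a model tailored to $H$. A single model detects the failure of every unsuitable prior.

**Theorem 3.2 (Necessary condition).** *There is an absolute constant $r_0>0$ with the following property. Let $a$ and $H$ be as in Theorem 3.1. Consider a regular model whose errors have a fixed common density $g$, continuous at zero, with*

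$$
g(0)\,E\rho_p(\varepsilon_1)\le r_0\,p(1-p). \tag{9}
$$

*Under this model alone, consistency implies (6), contraction at rate $n^{-\beta}$ with $0<\beta<3/8$ implies (7), and contraction at rate $n^{-3/8}$ implies (8). Contraction at a rate $o(n^{-3/8})$ is impossible.*

Such a model exists for every $p$. Give a small weight to an ALD, and the remaining weight to $p\,\mathrm{U}(-2,-1)+(1-p)\,\mathrm{U}(1,2)$. Then $g(0)$ is arbitrarily small while $E\rho_p(\varepsilon_1)$ stays bounded. Thus Theorem 3.2 proves the necessity statements and the last sentence of Theorem 3.1.

The rate $n^{-3/8}$ is familiar from integrated Brownian motion priors with a fixed scale (van der Vaart & van Zanten, 2008). Theorem 3.1 shows that no fixed hyperprior improves on it over the regular models. Rescaling, in the spirit of van der Vaart and van Zanten (2007), recovers the usual optimal rate for two derivatives.

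**Theorem 3.3.** *Let $a\ge0$, and give $n^{-1/5}\eta$ a fixed proper prior satisfying (8). Then the posterior contracts at rate $n^{-2/5}$ under every regular model.*

## 4. Analysis of some common priors

If $-\log H(0,\eta]$ is of exact order $\eta^{-\kappa}$ with $\kappa>1/3$, Theorem 3.1 shows that the largest guaranteed exponent is

$$
\beta=\frac{3\kappa-1}{8\kappa-2}.
$$

Table 1 lists some examples. All of them give almost surely proper posteriors in the setting of Section 3, so propriety does not distinguish between them.

**Table 1.** Guarantees over the regular models, with fixed hyperparameters.

| Prior | Order of $-\log H(0,\eta]$ as $\eta\downarrow0$ | Best guaranteed power of $n$ |
|---|---|---|
| $\eta$ scaled Pareto or gamma | $\log(1/\eta)$ | may be inconsistent |
| $\eta$ log-normal | $\log^2(1/\eta)$ | may be inconsistent |
| $\eta^{-1/2}$ exponential | $\eta^{-1/2}$ | $n^{-1/4}$ |
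| $\eta$ inverse gamma | $\eta^{-1}$ | $n^{-1/3}$ |
| $\eta$ scaled Pareto truncated to $(\eta_0,\infty)$ | $\infty$ | $n^{-3/8}$ |

Condition (9) also covers ordinary error laws. For normal errors centred at their $p$th quantile, its left side is the square of the standard normal density at the standard normal $p$th quantile. This is $o\{p(1-p)\}$ as $p$ tends to $0$ or $1$. The restrictions in Table 1 therefore apply to normal errors at all sufficiently extreme levels.

## 5. Comments

Propriety restricts $H$ near zero through a power of $\eta$, whereas guaranteed convergence requires an exponentially thin lower tail. This suggests truncating the smoothing prior away from zero. In the Gibbs sampler of Cai and Sun (2021), truncation only changes the gamma update of $\eta$ into a truncated gamma update.

Section 3 assumes equally spaced knots, integrable errors and hyperparameters that do not depend on the data. It does not cover Cauchy errors or a cross-validated Pareto scale. Its conditions are exact for the whole class of regular models, and for each single model in Theorem 3.2. A prior that violates them may still work under other error laws. We have not optimised $r_0$.

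## Appendix 1. Proof of Theorem 2.1

Let $m_a(\eta)$ be the integral of the density in (3) over $(z,\sigma)$. Propriety means $\int m_a\,dH<\infty$. Here $\asymp$ denotes two-sided bounds with constants that do not depend on $z$ or $\eta$.

Put $q=\nu+d/2$ and $F(z)=\sum_{i,j}\rho_p(y_{ij}-z_i)+\eta z'Az$. The integral over $\sigma$ diverges if $q+2\le0$. Otherwise,

$$
m_a(\eta)=\Gamma(q+2)\,\eta^{d/2}\int F(z)^{-q-2}\,dz .
$$

Write $z=\theta+v$ and $\bar y=\theta_0+v_0$, with $\theta,\theta_0$ in the null space of $A$ and $v,v_0$ in its range. The points $(x_i,\bar y_i)$ are collinear exactly when $v_0=0$. As in Cai and Sun (2021), we compare the check loss with the Euclidean norm. This gives

$$
F(z)\asymp|\theta-\theta_0|+B(v),\qquad B(v)=\sqrt{\mathrm{SSE}}+|v-v_0|+\eta|v|^2 .
$$

The two-dimensional integral over $\theta$ diverges if $q\le0$. For $q>0$,

$$
m_a(\eta)\asymp\eta^{d/2}\int_{\mathbb R^d}B(v)^{-q}\,dv. \tag{A1}
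$$

Convergence at infinity requires $2q>d$. Thus $m_a\equiv\infty$ whenever $\nu\le0$. Assume now that $\nu>0$.

For (a), first let $\eta\ge1$. The function $\sqrt{\mathrm{SSE}}+|v-v_0|$ is bounded away from zero near $v=0$, so $B(v)\asymp1+\eta|v|^2$. Hence $m_a(\eta)\asymp1$.

Next let $\eta\le1$ and $t=|v-v_0|$. Then $B(v)\asymp\alpha+t+\eta t^2$, where $\alpha=1$ in Case I and $\alpha=\eta$ in Case II. In Case II this uses $t+|v|^2\asymp1+t^2$, which holds because $v_0\ne0$. Splitting the radial integral at $\alpha$ and $1/\eta$ gives

$$
m_a(\eta)\asymp\eta^{d/2}\Big\{\alpha^{d/2-\nu}+\int_\alpha^{1/\eta}t^{d/2-\nu-1}dt+\eta^{\nu-d/2}\Big\}\asymp\Omega(\eta).
$$

This proves (a).

For (b), $B(v)=|v|+\eta|v|^2$. Rescaling $v$ in (A1) gives, for all $\eta>0$,

$$
m_a(\eta)\asymp\eta^\nu\int_0^\infty t^{d-1}(t+t^2)^{-q}\,dt .
$$

The last integral is finite exactly when $d/2<q<d$, that is, $0<\nu<d/2$.

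For (c), insert $(1+|z|)^s$ into the integral. Since $1+|z|\le C\{1+F(z)\}$, the result is at most $C(m_a+m_{a+s})$. Conversely, $1+|z|\ge c|\theta-\theta_0|$, and

$$
\int_{\mathbb R^2}|\theta|^s(|\theta|+B)^{-q-2}\,d\theta
$$

is infinite if $q\le s$ and is a constant multiple of $B^{-(q-s)}$ otherwise. By (A1), the result is at least $c\,m_{a+s}$. ∎

## Appendix 2. Proof of the sufficiency in Theorem 3.1

In the remaining appendices, $n$ is large and "w.h.p." means with probability tending to one. The constants $c,C>0$ may change from line to line. In the lemmas they depend only on $p$, $a$ and the model, and $H$ may depend on $n$.

Put $S=\sum_i\rho_p(\varepsilon_i)$ and $\mu=ES/n$. By Conditions B and C, $c\le\mu\le C$ and $S/n-\mu\to0$ in probability. In particular, $cn\le S\le Cn$ w.h.p. Define

$$
L(u)=\sum_i\{\rho_p(\varepsilon_i-u_i)-\rho_p(\varepsilon_i)\}=\sum_i\int_0^{u_i}\{1(\varepsilon_i<s)-p\}\,ds. \tag{A2}
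$$

Let $\lambda_1\le\dots\le\lambda_d$ be the positive eigenvalues of $A$, and let

$$
Q_{\sigma,\eta}(dz)=\prod_{j=1}^d(\sigma\eta\lambda_j/\pi)^{1/2}\,e^{-\sigma\eta z'Az}\,dz .
$$

This is the product of Lebesgue measure on the null space of $A$ and a Gaussian probability measure on its range. Let $\gamma$ be the gamma distribution with shape $n-a$ and rate $S$. The posterior equals $\Pi^*/Z_n$, where

$$
\Pi^*(dz,d\sigma,d\eta)=e^{-\sigma L(u)}\,Q_{\sigma,\eta}(dz)\,\gamma(d\sigma)\,H(d\eta)
$$

and $Z_n$ is the total mass of $\Pi^*$. Let $D$ be the $d\times n$ second difference matrix. We need four lemmas.

**Lemma A.1.** *(a) We have $n^3|Dz|^2\le z'Az\le3n^3|Dz|^2$ and $z_0'Az_0\le\int(f_0'')^2$.*

*(b) Let $\omega,\eta>0$, $W=(\omega I+2\eta A)^{-1}$ and $J=(\omega n/\eta)^{1/4}$. There are absolute constants $0<c_1\le C_1$ such that, if $1\le J\le n$,*

$$
c_1J\le\omega\operatorname{tr}W\le C_1J,\qquad \sum_j\log\Big(1+\frac{\omega}{2\eta\lambda_j}\Big)\le C_1J,\qquad \omega W_{ii}\le \frac{C_1J}{n}.
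$$

**Proof.** By Green and Silverman (1994, Chapter 2), the natural cubic spline minimises the roughness among interpolants, and for our knots

$$
A=n^3D'(I-V/6)^{-1}D .
$$

Here $V$ is the $d\times d$ tridiagonal matrix with rows $(-1,2,-1)$. Its eigenvalues are $4\sin^2\{\pi j/(2n-2)\}\in(0,4)$, which gives (a).

Also $DD'=V^2+e_1e_1'+e_de_d'$, where $e_1,e_d$ are coordinate vectors. Interlacing and $\|DD'\|\le16$ show that $\lambda_j$ lies between absolute multiples of $j^4/n$. Thus $2\eta\lambda_j/\omega$ is of order $(j/J)^4$, and the first two statements in (b) follow by comparison with integrals.

For the third, let $k=n/J$ and $i\le n/2$. For any vector $v$ and any integer $0\le j\le k/4$, the Cauchy–Schwarz inequality gives

$$
(v_i-2v_{i+j}+v_{i+2j})^2\le2j^3|Dv|^2 .
$$

Averaging over $j$, we obtain, with absolute constants,

$$
v_i^2\le C(k^{-1}|v|^2+k^3|Dv|^2)\le C(\omega k)^{-1}v'W^{-1}v .
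$$

The case $i>n/2$ is symmetric. Finally, $W_{ii}=\sup_{v\ne0}v_i^2/(v'W^{-1}v)$. ∎

**Lemma A.2.** *For each fixed $K>0$ there is $C_K$ such that, w.h.p.,*

$$
\Pi^*(\eta\le Kn^{-3})\le H(0,Kn^{-3}]\,e^{C_Kn}.
$$

**Proof.** By Condition B, there is $t>0$ such that $P(\varepsilon_i>t)$ and $P(\varepsilon_i<-t)$ are bounded away from zero. Consider disjoint triples of consecutive errors, and note that $|Dz_0|\to0$. It follows that, w.h.p., at least $cn$ coordinates of $Dy$ exceed $t$ in absolute value.

Put $s=\eta n^3\le K$. For $F$ as in Appendix 1 and all $z$,

$$
F(z)\ge c|Dy-Dz|_1+s|Dz|^2\ge cn\min(1,s)\ge2c_Kns .
$$

Apply this bound to one half of $F$, and integrate the check loss in the other half. This gives $\int e^{-\sigma F}dz\le e^{-\sigma c_Kns}(C/\sigma)^n$.

We also have $\lambda_j\le48n^3$ and $S^{n-a}/\Gamma(n-a)\le C^n$. Hence the $H$-density of the $\eta$-marginal of $\Pi^*$ is at most

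$$
C^ns^{d/2}\int_0^\infty\sigma^{d/2-a-1}e^{-\sigma c_Kns}\,d\sigma=C^ns^a\,\Gamma(d/2-a)(c_Kn)^{a-d/2}\le e^{C_Kn}.\qquad∎
$$

The next lemma is the main upper bound. Fix a power of two $\delta_0\le c_0$, and note that $c_0\le\min(p,1-p)$. Let $\mathcal B_n$ be the set of powers of four in $[\delta_0^{-2},n^{4/5}]$, and put $\eta_b=b^4/n^3$.

**Lemma A.3.** *There are random variables $Y_b\ge1$ with $EY_b\le C$, and a constant $c_2>0$, such that the following holds w.h.p. For all $b\in\mathcal B_n$ with $Y_b\le c_2b$, all Borel sets $\mathcal E\subset[\eta_b,\infty)$ and all $0\le x\le n$,*

$$
\Pi^*\{\eta\in\mathcal E,\ \Lambda(u)\ge x\}\le H(\mathcal E)\exp(CY_bn/b-cx). \tag{A3}
$$

**Proof.** *Step 1: partial sums.* Put $\delta=b^{-1/2}$ and $U_i=F_i(\varepsilon_i)$. The $U_i$ are independent and uniform. For each power of two $\alpha\in[\delta,\delta_0]$, define

$$
\zeta_i^+(\alpha)=1(U_i<p+\alpha)-p-\frac\alpha2,\qquad
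\zeta_i^-(\alpha)=1(U_i>p-\alpha)-(1-p)-\frac\alpha2 .
$$

For $1\le i<n$, let $X_i$ be the maximum of $-\sum_{j\in I}\zeta_j^\pm(\alpha)$ over both signs, all such $\alpha$, and all integer intervals $I$ that are empty, end at $i$ or start at $i+1$.

Each $\zeta_j^\pm(\alpha)$ has mean $\alpha/2$ and range of length one. Hoeffding's lemma gives $E\exp\{-4\alpha\zeta_j^\pm(\alpha)\}\le1$. By the maximal inequality for nonnegative supermartingales,

$$
P(\delta X_i>t)\le4\sum_{j\ge0}e^{-4\cdot2^jt}\le8e^{-4t},\qquad t\ge1. \tag{A4}
$$

Therefore

$$
Y_b=1+\frac1n\sum_{i<n}(1+\delta X_i)^{10}+\frac{\#\{i:|U_i-p|\le\delta\}}{n\delta}
$$

has bounded expectation.

Hoeffding's inequality gives $P\{\sum_{j=1}^n\zeta_j^\pm(\alpha)<0\}\le e^{-n\alpha^2/2}$, and $n\alpha^2\ge n^{1/5}$. Combine this with (A4) and a union bound. Then, w.h.p. and simultaneously for all $b\in\mathcal B_n$, all these full sums are nonnegative and $\max_i\delta X_i\le\log n$. We work on this event, with $cn\le S\le Cn$, and write $\Xi=Y_bn/b$.

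*Step 2: level sets.* For $s>0$, let $\alpha(s)$ be the largest power of two not exceeding $\max\{\delta,\delta_0\min(s,1)\}$. Condition B gives

$$
1(\varepsilon_i<s)-p\ \ge\ \frac{\alpha(s)}2+\zeta_i^+(\alpha(s))-1(s<\delta/\delta_0,\ |U_i-p|\le\delta).
$$

The same bound holds for $p-1(\varepsilon_i<-s)$, with $\zeta_i^-$ in place of $\zeta_i^+$. Moreover, $\alpha(s)/2\ge\delta/4+\delta_0\min(s,1)/8$.

The set $\{j:u_j>s\}$ is a union of maximal intervals. Each of these, unless it is all of $\{1,\dots,n\}$, borders a pair $(i,i+1)$ at which $u$ crosses the level $s$. Different intervals border different pairs. Hence

$$
\sum_{j:u_j>s}\zeta_j^+(\alpha(s))\ge-\sum_{i<n}X_i\,1(s\text{ lies between }u_i\text{ and }u_{i+1}).
$$

The level $-s$ is treated in the same way. Integrating over $s$ in (A2), we get, for all $u$,

$$
L(u)\ge\frac\delta4|u|_1+\frac{\delta_0}{16}\Lambda(u)-\sum_{i<n}X_i|u_{i+1}-u_i|-\frac{\Xi}{\delta_0}. \tag{A5}
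$$

*Step 3: removing the local slope.* For an integer $1\le k\le n/2$, put $m_i=(u_{i+k}-u_i)/k$ if $i+k\le n$, and $m_i=(u_{i+1}-u_{i+1-k})/k$ otherwise. Then $\sum_i|m_i|\le4|u|_1/k$.

Define $(T_ku)_i=u_{i+1}-u_i-m_i$. By telescoping, $T_k=G_kD$, where the entries of $G_k$ are bounded by one in absolute value. At most $k$ of them are nonzero in each row, and at most $2k$ in each column. Thus $\|G_k\|\le2k$ and $\operatorname{tr}(G_kG_k')\le nk$.

For $l\ge1$, let $n_l$ be the number of indices with $l-1\le\delta X_i<l$, and put $k_l=64l^3b$. If $n_l>0$, then $l\le1+\log n$, so $k_l\le n/2$. Using the window $k_l$ for these indices gives

$$
\sum_{i<n}X_i|u_{i+1}-u_i|\le\frac\delta8|u|_1+\Phi(u),\qquad
\Phi(u)=\sum_{l:n_l>0}\frac l\delta\sqrt{n_l}\,|T_{k_l}u| .
$$

By the Cauchy–Schwarz inequality, $\sum_ll^4\sqrt{n_l}\le2\sqrt{nY_b}$. So the seminorm $\Phi$ satisfies

$$
\Phi(v)\le C\sqrt\Xi\,b^2|Dv|\qquad\text{for all }v. \tag{A6}
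$$

Since $b\le n^{4/5}$, Lemma A.1(a) gives $b^2|Dz_0|\le C\sqrt{n/b}$, so $\Phi(z_0)\le C\Xi$. Now (A5) becomes

$$
L(u)\ge\frac\delta8|u|_1+c\Lambda(u)-\Phi(z)-C\Xi. \tag{A7}
$$

*Step 4: integration.* Let $\eta\ge\eta_b$. Under the Gaussian factor of $Q_{\sigma,\eta}$, the covariance of $Dz$ is at most $(2\sigma b^4)^{-1}I$. Hence the mean of $|T_kz|$ is at most $\{nk/(\sigma b^4)\}^{1/2}$, and the mean of $\Phi(z)$ is at most $C\Xi/\sqrt\sigma$. By (A6), $\Phi(z)$ is a function of a standard normal vector with Lipschitz constant at most $C\sqrt{\Xi/\sigma}$.

An $\ell$-Lipschitz function $\Phi$ of a standard normal vector satisfies $\log Ee^{\sigma\Phi}\le\sigma E\Phi+\sigma^2\ell^2/2$ (Boucheron et al., 2013, Theorem 5.5). Here this bound is at most $C(1+\sigma)\Xi$.

The seminorm $\Phi$ does not depend on the null space component of $z$. The integral of $e^{-\sigma\delta|u|_1/8}$ over that component is at most $Cb\sigma^{-2}$. Therefore (A7) gives

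$$
\int_{\Lambda(u)\ge x}e^{-\sigma L(u)}\,dQ_{\sigma,\eta}\le Cb\,\sigma^{-2}\exp\{C(1+\sigma)\Xi-c\sigma x\}.
$$

Choose $c_2$ so that $Y_b\le c_2b$ implies $C\Xi\le S/2$. The integral of the right side against $\gamma$ is at most

$$
Cb\,e^{C\Xi}\Big(1-\frac{C\Xi}S+\frac{cx}S\Big)^{-(n-a-2)}
\le Cb\,e^{C\Xi}\Big\{\Big(1-\frac{C\Xi}S\Big)\Big(1+\frac{cx}S\Big)\Big\}^{-(n-a-2)} .
$$

Since $x\le n$ and $\Xi\ge n^{1/5}$, this is at most $\exp(C\Xi-cx)$ with new constants. Integration over $\mathcal E$ proves (A3). ∎

For lower bounds we use the decomposition of Knight (1998). Put $\psi_i=p-1(\varepsilon_i<0)$ and

$$
R_i(t)=\rho_p(\varepsilon_i-t)-\rho_p(\varepsilon_i)+\psi_it .
$$

Then $L(u)=-\psi'u+\sum_iR_i(u_i)$. Each $R_i$ is convex and nonnegative, and

$$
ER_i(t)=\int_0^t\{F_i(s)-p\}\,ds\le C_0t^2/2 .
$$

Write $Z(\sigma,\eta)=\int e^{-\sigma L(u)}dQ_{\sigma,\eta}$ and $\mathcal I=[1/(2\mu),2/\mu]$.

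**Lemma A.4.** *(a) Let $\omega,\eta,W,J$ be as in Lemma A.1(b), with $1\le J\le n$. Let $\xi\sim N(0,W)$ be independent of the data. For all $v\in\mathbb R^n$ and $\sigma\in\mathcal I$,*

$$
\log Z(\sigma,\eta)\ge\sigma\{\psi'v-\eta(z_0+v)'A(z_0+v)-\mathcal R_\eta(v)\}-\frac{C_1J}2+\log\frac{\pi\mu}\omega, \tag{A8}
$$

*where $\mathcal R_\eta(v)=\sum_iE_\xi R_i(v_i+\sqrt{2\mu}\,\xi_i)$.*

*(b) Suppose that $t=t_n$ is bounded away from zero and $t_n=O(n^{1/5})$. Then*

$$
\log Z_n\ge\log H(t/2,t]-O_P\{(n/t)^{1/4}+t\}.
$$

**Proof.** Substitute $z=z_0+v+w$ in $Z(\sigma,\eta)$, and insert the factor $e^{-\sigma\omega|w|^2/2}\le1$. The measure $e^{-\sigma\omega|w|^2/2}Q_{\sigma,\eta}(dw)$ equals $N(0,W/\sigma)$ multiplied by

$$
\frac{2\pi}{\sigma\omega}\prod_j\Big(1+\frac\omega{2\eta\lambda_j}\Big)^{-1/2}.
$$

Apply Jensen's inequality under this normal law. The terms linear in $w$ have mean zero. The function $s\mapsto E_\xi R_i(v_i+s\xi_i)$ is convex and even, so it does not decrease when $s=\sigma^{-1/2}$ is replaced by $\sqrt{2\mu}$. Lemma A.1(b) now gives (A8).

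For (b), we may assume that $H(t/2,t]>0$. Let $\bar H$ be $H$ conditioned on $(t/2,t]$. Since $\gamma(\mathcal I)\ge1/2$ w.h.p., Jensen's inequality gives, w.h.p.,

$$
\log Z_n\ge\log H(t/2,t]-\log2+\inf_{\sigma\in\mathcal I}\int\log Z(\sigma,\eta)\,\bar H(d\eta). \tag{A9}
$$

Take $v=0$ and $\omega=1$ in (A8). Then $\eta z_0'Az_0\le Ct$ and $E\mathcal R_\eta(0)\le C\operatorname{tr}W\le C(n/t)^{1/4}$. Markov's inequality completes the proof. ∎

We now prove the sufficiency. For a fixed $H$, choose a fixed $t$ with $H(t/2,t]>0$. Lemma A.4(b) gives

$$
\log Z_n\ge-O_P(n^{1/4}). \tag{A10}
$$

In the rate statements we may decrease $M_n$, and so assume that $M_n\epsilon_n\le1$.

For (a), fix $0<\epsilon<1$ and $M>1$. For a fixed $b$, we have $Y_b\le M$ with probability at least $1-C/M$. If $b$ is large enough in terms of $M$ and $\epsilon$, then (A3) gives

$$
\Pi^*(\eta\ge\eta_b,\ \Delta_n>\epsilon)\le e^{-c\epsilon^2n/2}.
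$$

By Lemma A.2 and (6), $\Pi^*(\eta<\eta_b)\le e^{-n}$ w.h.p. Divide by $Z_n$, use (A10), and let $M\to\infty$.

For (b), put $b_*=n^{2\beta}$. Note that $4\kappa-1=1/(3-8\beta)>1/3$ and

$$
\eta_b^{-\kappa}=\frac nb\Big(\frac{b_*}b\Big)^{4\kappa-1}.
$$

By Markov's inequality and summation of two geometric series, with probability at least $1-C/M$,

$$
Y_b\le M\min(b,b_*/b)^{1/4}\qquad\text{for all }b\in\mathcal B_n\text{ with }b\le b_* .
$$

Fix a power of four $b_1\ge\delta_0^{-2}$ such that $Mb^{1/4}\le c_2b$ for $b\ge b_1$. Let $b_2$ be the largest power of four not exceeding $b_*/K$, where $K$ is a large constant. We split the range of $\eta$ into three parts.

- By Lemma A.2 and (7), the region $\eta<\eta_{b_1}$ has mass at most $\exp\{O(n)-cn^{3\kappa}\}$. This is at most $e^{-n}$ for large $n$, because $3\kappa>1$.

- For $b\in\mathcal B_n$ with $b_1\le b<b_2$, (7) and (A3) with $x=0$ give
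$$
\Pi^*(\eta_b\le\eta<\eta_{4b})\le\exp\Big[\frac nb\big\{CM(b_*/b)^{1/4}-c(b_*/b)^{1/3}\big\}\Big]\le e^{-n/b_*},
$$
provided that $K$ is large enough. There are $O(\log n)$ such regions.

- By (A3) with $b=b_2$,
$$
\Pi^*(\eta\ge\eta_{b_2},\ \Delta_n>M_nn^{-\beta})\le\exp\{(C_{M,K}-cM_n^2)\,n/b_*\}.
$$

Since $n/b_*=n^{1-2\beta}$ and $1-2\beta>1/4$, all three contributions are negligible relative to $Z_n$ by (A10). Let $M\to\infty$.

For (c), let $b$ be the largest element of $\mathcal B_n$ with $\eta_b\le\eta_0$. Then $b$ is of order $n^{3/4}$, $Y_b=O_P(1)$, and $H$ is concentrated on $[\eta_b,\infty)$. By (A3) and (A10),

$$
\Pi(\Delta_n>M_nn^{-3/8}\mid y)\le\exp[\{O_P(1)-cM_n^2\}\,n^{1/4}],
$$

which tends to zero in probability. ∎

## Appendix 3. Proof of Theorem 3.2

As in the lower bound method of Castillo (2008), we compare the mass of a small ball with the total mass. Under (9), the total mass contains an additional exponential factor, which comes from fitting the signs of the errors.

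Put $\vartheta=c_1/(32C_1)$, $r_0=\vartheta/6000$ and $\tau^2=p(1-p)$.

**Lemma A.5.** *Under the model of Theorem 3.2, there are $K,c_3>0$ with the following property. For every bounded sequence $t=t_n\ge Kn^{-3}$ and all large $n$, with probability at least $0.9$,*

$$
\log Z_n\ge\log H(t/2,t]+c_3(n/t)^{1/4}.
$$

**Proof.** We may assume that $H(t/2,t]>0$. In (A8), take $\omega=\vartheta\tau^2/\mu$, $\eta\in(t/2,t]$ and $v=W\psi$. Then $J\to\infty$ uniformly in $\eta$, and $J/n\le(2\omega/K)^{1/4}\le1$ for large $K$. Since $2\eta A\le W^{-1}$,

$$
\eta(z_0+v)'A(z_0+v)\le\tfrac32\eta v'Av+3\eta z_0'Az_0\le\tfrac34\psi'W\psi+O(1).
$$

Hence, for $\sigma\in\mathcal I$,

$$
\log Z(\sigma,\eta)\ge\sigma\{\tfrac14\psi'W\psi-\mathcal R_\eta(W\psi)\}-\tfrac12C_1J-O(1). \tag{A11}
$$

To bound the remainder, put $s_i=\sum_{j\ne i}W_{ij}\psi_j+\sqrt{2\mu}\,\xi_i$. This variable is independent of $\varepsilon_i$ and has mean zero. The $\psi_j$ are independent, centred and bounded, with variance $\tau^2$, and $W^2\le W/\omega$. Therefore

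$$
Es_i^2\le(\tau^2/\omega+2\mu)W_{ii}\le3\mu W_{ii}/\vartheta,\qquad Es_i^4\le CW_{ii}^2 .
$$

By convexity and nonnegativity,

$$
R_i(s_i+W_{ii}\psi_i)\le R_i(s_i+W_{ii})+R_i(s_i-W_{ii}).
$$

Continuity of $g$ at zero and Condition B give $ER_i(s)\le g(0)s^2+Cs^4$ for every real $s$. Using (9), $W_{ii}\le1/\omega$ and Lemma A.1(b), we obtain

$$
E\mathcal R_\eta(W\psi)\le\Big\{\frac{6g(0)\mu}\vartheta+\frac{CJ}n\Big\}\operatorname{tr}W\le\frac{\tau^2\operatorname{tr}W}{500},
$$

once $K$ is large enough.

Let $\bar W$ and $\bar J$ be the averages of $W$ and $J$ under $\bar H$, and put $\mathcal T=\tau^2\operatorname{tr}\bar W$. Lemma A.1(b) gives $\mathcal T\ge c_1\mu\bar J/\vartheta=32C_1\mu\bar J$, so $\mathcal T\to\infty$.

By Markov's inequality, $\int\mathcal R_\eta(W\psi)\,d\bar H\le\mathcal T/16$ with probability at least $0.96$. The quadratic form $\psi'\bar W\psi$ has mean $\mathcal T$ and variance at most $3\operatorname{tr}\bar W^2\le C\mathcal T$. It therefore exceeds $\mathcal T/2$ w.h.p.

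On these events, the $\bar H$-average of (A11) is, for all $\sigma\in\mathcal I$, at least

$$
\frac{\mathcal T}{32\mu}-\frac{C_1\bar J}2-O(1)\ge\frac{C_1\bar J}2-O(1).
$$

Since $\bar J\ge(\omega n/t)^{1/4}$, the result follows from (A9). ∎

**Lemma A.6.** *There is $c_4>0$ such that, for every deterministic sequence $0\le x_n\le c_4n$, we have $\Pi^*\{\Lambda(u)\le x_n\}\le n^4e^{Cx_n}$ w.h.p.*

**Proof.** On this set, $|u|_1\le x_n+\sqrt{nx_n}$. For small $c_4$, the set therefore has $Q_{\sigma,\eta}$-measure at most $Cn^2$. Also, w.h.p., $|L(u)|\le|u|_1\le S/2$ on it.

For a large constant $\sigma_1$, the region $\sigma>\sigma_1$ contributes, w.h.p., at most

$$
Cn^2\int_{\sigma>\sigma_1}e^{\sigma S/2}\,\gamma(d\sigma)\le Cn^2\,4^ne^{-\sigma_1S/4}\le Cn^2 .
$$

Now let $\sigma\le\sigma_1$. The $i$th term of (A2) has nonnegative mean, is bounded in absolute value by $|u_i|$, and has range of length at most $|u_i|$. By Hoeffding's lemma,

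$$
Ee^{-\sigma L(u)}\le\exp\Big\{\sum_i\min(\sigma^2u_i^2/8,\ \sigma|u_i|)\Big\}\le e^{C\Lambda(u)} .
$$

By Fubini's theorem and Markov's inequality, w.h.p.,

$$
\int_0^{\sigma_1}\!\int\!\int_{\Lambda(u)\le x_n}e^{-\sigma L(u)}\,dQ_{\sigma,\eta}\,dH\,d\sigma\le n^{5/2}e^{Cx_n}.
$$

The density of $\gamma$ is at most $S\le Cn$, which completes the proof. ∎

We now prove the theorem. Put $\chi(t)=-\log H(t/2,t]$. Consider pairs $(n,t)$ with $n\to\infty$, $t$ bounded and

$$
n^3t\ge K,\qquad \chi(t)\le\tfrac12c_3(n/t)^{1/4}. \tag{A12}
$$

Apply Lemma A.5, and apply Lemma A.6 with $x_n$ a small multiple of $(n/t)^{1/4}$. For some $c>0$ and all large $n$ along these pairs,

$$
P\Big[\Pi\{\Delta_n>c(n^3t)^{-1/8}\mid y\}\ge\tfrac12\Big]\ge0.8. \tag{A13}
$$

Conditions (6) and (7) can be checked on dyadic intervals. Indeed, let $M,\kappa>0$, and suppose that $\chi(t)\ge Mt^{-\kappa}$ for all small $t$. Then, for all small $t$,

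$$
H(0,t]\le\sum_{j\ge0}\exp(-M2^{j\kappa}t^{-\kappa})\le\exp(-Mt^{-\kappa}/2).
$$

Suppose first that (6) fails. Then there are $M<\infty$ and $t_j\to0$ with $\chi(t_j)\le Mt_j^{-1/3}$. Take $n_j=\lceil K't_j^{-1/3}\rceil$. For a large constant $K'$, (A12) holds and $n_j^3t_j$ is bounded. By (A13), the posterior is inconsistent.

Suppose next that (7) fails. Then there are $t_j\to0$ and $\theta_j\to0$ with $\chi(t_j)\le\theta_jt_j^{-\kappa}$. By increasing $\theta_j$, we may assume that $\theta_j\ge1/\log(1/t_j)$. Take $n_j=\lceil\theta_jt_j^{1-4\kappa}\rceil$. Since $\kappa>1/3$, we have $n_j^3t_j\to\infty$. Also $(n_j/t_j)^{1/4}\ge\theta_j^{1/4}t_j^{-\kappa}$, so (A12) holds for large $j$. Since $(3-8\beta)(4\kappa-1)=1$,

$$
\frac{(n_j^3t_j)^{-1/8}}{n_j^{-\beta}}=(n_j^{3-8\beta}t_j)^{-1/8}\sim\theta_j^{-(3-8\beta)/8}\to\infty .
$$

Thus (A13) excludes the rate $n^{-\beta}$.

Suppose that (8) fails. Then $\chi(t_j)<\infty$ along some sequence $t_j\to0$. Choose $n_j\to\infty$ fast enough for (A12) to hold. The radius in (A13) is $ct_j^{-1/8}n_j^{-3/8}$, which excludes the rate $n^{-3/8}$.

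Finally, for any $H$, fix $t$ with $\chi(t)<\infty$. Then (A12) holds for all large $n$, and (A13) excludes every rate $o(n^{-3/8})$. ∎

## Appendix 4. Proof of Theorem 3.3

Let $H_n$ be the prior of $\eta$. It is concentrated on $(\eta_0n^{1/5},\infty)$. For some fixed $t_0$, the mass $H_n(t_0n^{1/5}/2,\,t_0n^{1/5}]$ is a positive constant. Lemma A.4(b) gives $\log Z_n\ge-O_P(n^{1/5})$.

Let $b$ be the largest element of $\mathcal B_n$ with $\eta_b\le\eta_0n^{1/5}$. Then $b$ is of order $n^{4/5}$ and $Y_b=O_P(1)$. Lemma A.3 with $x=M_n^2n^{1/5}$ yields

$$
\Pi(\Delta_n>M_nn^{-2/5}\mid y)\le\exp[\{O_P(1)-cM_n^2\}\,n^{1/5}],
$$

which tends to zero in probability. ∎
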